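# Stateless Web Analytics: Near-Optimal Noise Against Repeated Isolation Attacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-tracking web analytics, a publisher relays sealed answers from $n$ clients to an aggregator, which returns a noisy count. A dishonest publisher can drop or forge a few answers, ask again, and average the noise away. We determine how much noise is needed to stop this when the aggregator holds a secret key but remembers nothing between queries.

Suppose that each of $Q$ adaptive queries removes at most $t$ answers and adds at most $t$. For $\epsilon\le1$, $0<\delta\le\epsilon^2/10$ and $Q\ge\max(t^2,1/\delta)$, the least error compatible with $(\epsilon,\delta)$-differential privacy for the entire interaction is

$$\min\{t,\ \sqrt{t\log Q},\ \sqrt n\}/\epsilon,$$

up to a factor $O(\sqrt{\log(1/\delta)})$ and the trivial cap $n$. Thus unlimited repetition can be tolerated with error independent of $n$ and $Q$. The mechanism is a sum of small modular counters. The matching attack applies to every stateless aggregator.

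For small $\epsilon,\delta$ and large $n$, we obtain a corresponding characterization for every linear workload. We also show that client turnover enables a much cheaper attack. Finally, given enough clients and unbounded computation, any centrally private algorithm with finite domain and range and small $\delta$ can be emulated on i.i.d. data with protection against unlimited repetition.

**Categories and Subject Descriptors:** K.6.5 [Security and Protection]

**Keywords:** Differential Privacy, Web Analytics, Isolation Attacks, Sticky Noise

## 1. INTRODUCTION

Akkus, Chen, Hardt, Francis and Gehrke [2] proposed collecting web analytics through the publisher. Clients encrypt their answers for an aggregator, the publisher forwards them, and the aggregator returns noisy counts. Their design deliberately has no privacy budget, since publishers have good reasons to ask a question many times.

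This leaves an opening. Audits discourage the publisher from tampering with many answers, but it can still tamper with a few. It can repeat a query with and without one target's answer and compare the averages. In the simulation in [2, §5.2.1], a few hundred repetitions can reveal the answer with 95% confidence.

Three familiar defenses require no memory at the aggregator. Fresh noise gives error about $\sqrt Q$ for $Q$ queries. Randomizing each answer once at the client gives error about $\sqrt n$ [14]. Rounding the count on a secretly shifted grid gives error about $t/\delta$ when $t$ answers can change. If $Q\ge n$ and $\delta\le1/n$, none of these beats $\sqrt n$, which is available without trusting the aggregator at all.

Practitioners often use *sticky noise* instead, derived deterministically from the records being counted [15, 16]. Exact repetition is then useless. Slightly different sets of records receive different noise, however, and deployed schemes have been broken [3, 17].

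We ask how accurate any stateless defense can be, and give nearly matching upper and lower bounds. The upper bound comes from sticky noise that changes slowly with the set of answers. Near any one batch it protects each client as local noise would, yet its magnitude does not grow with $n$. The lower bound comes from an attack that cancels sticky noise by polynomial extrapolation. To our knowledge, neither a stateless mechanism with these guarantees nor a matching attack was known.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 describe the mechanism and the attack. Section 6 treats nonlinear analyses. Sections 7 and 8 discuss earlier work and open questions. The appendices contain the proofs.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Functionality Goals

There are $n\ge2$ clients. Client $i$ holds a value $x_i$ in a finite set $X$, with $|X|\ge2$. A *stateless system* has three parts:

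1. A randomizer, which each client runs once to turn its value into an *answer*.
2. A secret key $\kappa$, drawn once, of any length.
3. A response function of $\kappa$, the submitted batch of answers, and fresh coins.

A *workload* is a map $W:X\to\mathbb R^d$, and the task is to estimate $\sum_iW(x_i)$. A *count* is the case $X=\{0,1\}$, $W(x)=x$. A system has *error* $\alpha$ if, for every dataset, every coordinate of its response to the $n$ genuine answers has root mean square error at most $\alpha$. The mean is over all randomness, including $\kappa$.

### 2.2 User Privacy Goals

The publisher submits batches adaptively. It forms each batch from the $n$ genuine answers by removing at most $t\ge1$ and adding at most $t$. An added answer is either a plaintext of its choice or a copy of a sealed genuine answer. The edits may differ from batch to batch.

Two distributions are $(\epsilon,\delta)$-*close* if $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$, and likewise with $P,P'$ exchanged.

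**Definition 1.** A system is $(t,Q,\epsilon,\delta)$-*private* if, for every such publisher submitting at most $Q$ batches, its views on any two datasets differing in one value are $(\epsilon,\delta)$-close. The value $Q=\infty$ means that this holds for all finite $Q$.

### 2.3 Non-goals

We take the limit $t$ as given and do not study how audits enforce it. We protect clients from the publisher. Protecting them from the aggregator, as the dummy answers of [2] do, is a separate problem. Our guarantees concern repetitions of one analysis, and different analyses compose as usual.

### 2.4 Trust Assumptions

The aggregator follows the protocol and keeps $\kappa$ secret. Sealing is ideal: the publisher can neither read nor alter a genuine answer. A client asked the same question again sends the same answer. It can use independent coins for different sites and questions, so no cross-site identifier is needed. The publisher can run the client's randomizer, so its forgeries look like genuine answers.

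## 3. OVERVIEW OF RESULTS

Write $\log$ for $\log_2$, and put

$$V=t\cdot\min\{t,\log Q\}.$$

All implicit constants are absolute.

**Theorem 1 (Counts).** *Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/10$, and $\max(t^2,1/\delta)\le Q\le\infty$. The optimal error of a $(t,Q,\epsilon,\delta)$-private stateless system for a count is*

$$\Omega\Big(\min\Big\{n,\frac{\sqrt{\min(V,n)}}{\epsilon}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{n,\frac{\sqrt{\min(V\log(1/\delta),\,n)}}{\epsilon}\Big\}\Big).$$

The factor $\sqrt V$ governs other workloads too. Fix $x_0\in X$, and consider factorizations $W(x)=W(x_0)+LR(x)$, where $L$ is a matrix with rows $L_q$ and $R(x)$ is a vector. Define

$$\Gamma(W)=\inf_{L,R}\ \max_q\|L_q\|_2\cdot\max_{x,x'}\|R(x)-R(x')\|_2 .$$

This is the usual measure of error for a single release with the best correlated Gaussian noise [11, 21].

**Theorem 2 (Workloads).** *Let $0<\epsilon\le1/12$, $0<\delta\le\epsilon^2/|X|$, $\max(t^2,1/\delta)\le Q\le\infty$, and $n\ge|X|V/\epsilon^2$. For every workload $W$, the optimal error of a $(t,Q,\epsilon,\delta)$-private stateless system is*

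$$\Omega\big(\Gamma(W)\sqrt V/\epsilon\big)\quad\text{and}\quad O\big(\Gamma(W)\sqrt{V\log(1/\delta)}/\epsilon\big).$$

To model *turnover $N$*, fix a list of $N$ positions, with repeats allowed. The clients at these positions are replaced by newcomers, one at a time. The publisher may submit batches at any stage, with edits measured from the current population. Privacy must hold for every list and for all $n+N$ clients.

**Theorem 3 (Turnover).** *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/10$, and consider counts with turnover $N\ge1$.*

*(a) Even for $t=1$ and $Q=2N$, every $(\epsilon,\delta)$-private stateless system has error $\Omega(\min\{n,\sqrt{\min(N,n)}/\epsilon\})$.*

*(b) For finite $Q\ge\max(t+N,1/\delta)$, error $O(\sqrt{(t+N)\log Q\,\log(1/\delta)}/\epsilon)$ is achievable.*

**Theorem 4 (General analyses).** *Let $0<\gamma,\epsilon,\delta\le1/2$. Let $\mathcal A:X^m\to Y$ be $(1,\gamma/(4m))$-differentially private, with $Y$ finite. For*

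$$n\ge t\cdot\mathrm{poly}\big(m,\log|X|,\log|Y|,1/\gamma,1/\epsilon,\log(1/\delta)\big),$$

*there is a $(t,\infty,\epsilon,\delta)$-private stateless system with the following property. If the values are i.i.d. from any distribution $\pi$, its response to the genuine batch is within total variation distance $\gamma$ of $\mathcal A(\pi^m)$.*

Theorem 4 makes no claim about running time or answer length.

## 4. DESIGN DETAILS

### 4.1 Noise at the Data Aggregator

Let $R:X\to\mathbb Z^r$ have Euclidean diameter $D\ge1$, and translate it so that $R(x_0)=0$. The mechanism has a scale $M$, a modulus $w$, and

$$k=\big\lceil 8000\,M^2D^2\ln(8/\delta)/\epsilon^2\big\rceil$$

*layers* per coordinate. We have not optimized constants.

Every answer $u$ carries a value $x_u$ and determines a sign $g_{ca}(u)\in\{\pm1\}$ for each coordinate $c$ and layer $a$. The key contains independent uniform offsets $\theta_{ca}\in\{0,\dots,w-1\}$.

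**Algorithm 1 (LayeredNoise).** On a batch $S$, return for each coordinate $c$

$$y_c=\sum_{u\in S}R_c(x_u)+\frac1{2M}\sum_{a=1}^k\Big[\Big(\Big(\theta_{ca}+\sum_{u\in S}g_{ca}(u)\Big)\bmod w\Big)-\frac{w-1}2\Big].$$

### 4.2 Client Answers

There are two ways to obtain the signs.

**Plain signs.** The client draws uniform signs and includes them in its answer. A forger may choose any signs, and duplicates are kept. Set $M=1$ and $w=8t$.

**Hashed signs.** The answer is the value together with a uniform $\lambda$-bit tag, where $2^\lambda\ge64n^4tQ/\delta$. The aggregator discards duplicate answers and derives the signs by applying a secret random function to each answer. Set

$$M=\lceil\sqrt t\,\rceil,\qquad \Lambda=\ln(128Qk^2/\delta),\qquad w=8\lceil3\sqrt{t\Lambda}\,\rceil .$$

**Proposition 5.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Algorithm 1 is $(t,\infty,\epsilon,\delta)$-private with plain signs and $(t,Q,\epsilon,\delta)$-private with hashed signs. On the genuine batch, its root mean square error in any unit direction is $O(Dw\sqrt{\log(1/\delta)}/\epsilon)$.*

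For a count with plain signs, a client sends $O(\log(1/\delta)/\epsilon^2)$ extra bits. The aggregator performs one modular addition per bit.

### 4.3 Why It Works

The reduction modulo $w$ keeps the noise small. It is also a leak, since a publisher that makes a layer wrap around can learn individual signs in that layer.

On the genuine batch, however, about half of the layers are too far from the boundary to wrap. These layers behave linearly on every batch the publisher submits. Removing a client reveals its value only together with the sum of its signs in those layers. That sum is the same in every query, so repetition does not reduce it.

## 5. ANALYSIS

### 5.1 Publisher Attacking Clients

Fix any stateless system for $W$. Let the values be i.i.d. from a distribution $\pi$, and choose a target $I\in[n]$ uniformly. A *fresh fake* is the randomizer's output on a new sample from $\pi$.

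A *trial of order $j$*, for $0\le j\le t-1$, proceeds as follows.

1. Draw $j$ positions independently and uniformly from $[n]\setminus\{I\}$. Replace their answers by fresh fakes, and obtain the response $y$.
2. In that same batch, also replace the target by a fresh fake with value $x'$. Obtain the response $y'$.
3. Record $y-y'+W(x')$.

All other values cancel, so the record is $W(x_I)$ plus the difference of two errors. Let $A_j$ be the average of many trials of order $j$. For a suitable polynomial $p(z)=\sum_jc_jz^j$ with $p(1)=1$, the publisher outputs

$$\widehat W=\sum_jc_jA_j .$$

Noise that depends on few clients rarely involves the target. Noise that depends on many clients decays as $j$ grows, while the signal does not. The polynomial cancels the decaying part.

**Lemma 6.** *Let $\max(t^2,2)\le Q<\infty$. There is a choice of $p$ and of at most $Q/2$ trials, depending only on $t$ and $Q$, with the following property. For any system with error $\alpha$, let $e$ be its error vector on the genuine batch, and put $b(\xi)=\mathbb E[e\mid x_I=\xi]-\mathbb Ee$. Then, for every coordinate $q$:*

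*(i) $\mathbb E(\widehat W_q-W_q(x_I))^2=O\big(\alpha^2(1/V+1/n)\big)$.*

*(ii) $\mathbb E[\widehat W\mid x_I=\xi]=W(\xi)+b(\xi)$.*

*(iii) $\mathbb E\,b_q(x_I)^2\le\alpha^2/n$.*

For a count of uniform bits, rounding $\widehat W$ therefore recovers the target's bit with probability $0.99$ whenever $\alpha$ is a sufficiently small multiple of $\sqrt{\min(V,n)}$. The attack is nonadaptive. It needs no knowledge of the other clients' values or of the response function.

### 5.2 Changing Populations

Population changes slow down the averaging attack considered in [2]. They help a publisher that can submit two batches from the same population. After each replacement it runs one trial of order zero, and at the end it averages the records. Turnover refreshes the noise at no cost in edits. By Theorem 3(a), once $N$ is comparable to $n$, no stateless system improves on local randomization by more than a constant factor.

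### 5.3 The Value of State

For comparison, suppose the aggregator can store one number. It assigns a secret Gaussian $g(u)$ to each distinct tagged answer. On the first batch it stores $\sum_ug(u)$ plus one more Gaussian. It always responds with $\sum_u(x_u+g(u))$ minus the stored number.

A change in one client's bit is absorbed by shifting at most two Gaussians by one. The error on a nonadaptively chosen batch involves at most $4t+1$ Gaussians. With sufficiently long tags, this gives error $O(\sqrt{t\log(1/\delta)}/\epsilon)$ for any $Q$. Theorem 1 shows that, for large $n$, a stateless system needs error $\Omega(t/\epsilon)$ against unlimited queries. Against polynomially many queries it comes within $O(\sqrt{\log Q})$ of this stateful bound.

## 6. BEYOND LINEAR QUERIES

For Theorem 4, we first reduce $\mathcal A$ to exponentially many counts. The aggregator then fits a distribution to these counts by multiplicative weights [18], using a separate copy of Algorithm 1 for each choice it might face.

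Editing a batch can steer the computation along a different path. We add a fixed exponential offset to every possible choice, so that few paths are reachable. Only the counters on those paths contribute to the privacy loss. Appendix C gives the construction.

## 7. RELATED WORK

Making the perturbation depend on the queried records goes back at least to Denning [6]. The closest construction to ours is the cell key method of Fraser and Wooton [16], which selects noise using a modular sum of random record keys. We borrow that form. Our keys are small relative to the modulus, and we add the residues of many layers directly. These two changes make the privacy proof possible. Diffix [15] also uses layers of sticky noise. The attacks in [3, 17] exploit particular schemes, whereas Lemma 6 applies to any response function. Memoization and random rounding offsets are used for repeated local collection in [7, 14], and binomial noise is analyzed in [1, 9].

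Dwork, Naor and Vadhan [10] showed that stateless mechanisms can accurately answer only about $n^2$ arbitrary counting queries. We consider one statistic on nearby datasets, where unlimited queries turn out to be possible. Applying Dinur–Nissim reconstruction [8] to $t$ removable clients gives an $\Omega(\sqrt t)$ bound, even with state. Theorem 1 raises this to $\Omega(t)$ for stateless systems with unlimited queries, when $t\le\sqrt n$.

Recent work studies conflicts between privacy and machine unlearning [4] or retroactivity [5], and memory lower bounds for private streaming [13]. Online factorization [22] correlates noise using the query history. State continuity [19] protects a stored budget from rollback. Algorithm 1 needs neither a history nor a stored budget.

Our attack combines the Efron–Stein decomposition [12] with Chebyshev polynomials. Composing these polynomials with a power to trade degree against coefficient size is a known device; see [23]. The passage from a nearly unbiased private estimator to a factorization follows the approach of [11, 21]. The bound on near-ties under exponential shifts in Appendix C is due to Miller, Peng, Vladu and Xu [20].

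## 8. CONCLUSION & FUTURE WORK

On a fixed population, an aggregator can withstand unlimited repeated isolation attacks without a budget or any memory, provided each batch has few edits. In the parameter ranges of Theorems 1 and 2, the necessary error is determined up to $O(\sqrt{\log(1/\delta)})$. Under heavy turnover, a stateless aggregator loses its advantage over local randomization.

The exact dependence on $\delta$ remains open, as does an efficient version of Theorem 4 for natural analyses. Our lower bounds use forged answers, so systems that authenticate every answer may do better.

## APPENDIX

## A. ANALYSIS OF LAYERED NOISE

### A.1 Binomial Noise

**Lemma 7.** *Let $\epsilon\le1$, $\delta\le1/2$, and let $v$ be a nonzero integer vector. Let $B$ have independent coordinates $B_c\sim\mathrm{Bin}(k_c,1/2)$, where $k_c\ge K=1000\|v\|_2^2\ln(2/\delta)/\epsilon^2$. Then $B$ and $B+v$ are $(\epsilon,\delta)$-close.*

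*Proof.* Discard coordinates with $v_c=0$, leaving at most $\|v\|_2^2$. By reflection, assume $v_c>0$. Except with probability $2\|v\|_2^2e^{-K/8}\le\delta/2$, every coordinate satisfies $|B_c-k_c/2|\le k_c/4$.

Let $P_c$ be the mass function of $B_c$, and let $f_c(b)=\ln\frac{k_c+1-b}{b}$. At integers, $f_c(b)=\ln(P_c(b)/P_c(b-1))$. On $[k_c/8,7k_c/8]$, the function $f_c$ is $16/k_c$-Lipschitz. Since $v_c\le k_c/8$, the event above gives

$$\ln\frac{P_c(B_c)}{P_c(B_c-v_c)}=\sum_{j=0}^{v_c-1}f_c(B_c-j)\le v_cf_c(B_c+\tfrac12)+\frac{8v_c^2}{k_c}.$$

Let $Y_c=f_c(B_c+\frac12)$ when $|B_c-k_c/2|\le k_c/4$, and $Y_c=0$ otherwise. This variable is symmetric, and $|Y_c|\le16|B_c-k_c/2|/k_c$. Hence $\mathbb Ee^{sY_c}=\mathbb E\cosh(sY_c)\le e^{32s^2/k_c}$. Except with further probability $\delta/2$, the total privacy loss is therefore at most

$$8\|v\|_2\sqrt{2\ln(2/\delta)/K}+8\|v\|_2^2/K\le\epsilon .$$

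Replacing $v$ by $-v$ gives the other direction. □

### A.2 Proof of Proposition 5

**Accuracy.** Given the answers and their signs, the residues are independent and uniform. The noise coordinates are thus independent and centered, each with variance at most $kw^2/(48M^2)$. With hashed signs, tag collisions add at most $n^22^{-\lambda}(nD)^2\le D^2$ to the mean square error. This gives the stated bound.

**Safe layers.** Fix datasets $x,x'$ differing at client $i$. Let $J$ be the set of coordinates on which $R(x_i)$ and $R(x_i')$ differ, so $|J|\le D^2$. Let $\phi_{ca}$ be the residue of layer $(c,a)$ on the genuine batch. These residues are uniform, mutually independent, and independent of all signs.

Call a layer *safe* if $c\in J$ and $w/4\le\phi_{ca}<3w/4$. Let $k_c$ count the safe layers of coordinate $c$. By Hoeffding's inequality,

$$\Pr[\text{some }c\in J\text{ has }k_c<k/4]\le D^2e^{-k/8}\le\delta/16. \tag{1}$$

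For a batch, the *displacement* of a layer is the sum of the added answers' signs minus the sum of the removed answers' signs. The layer's residue is $\phi_{ca}$ plus its displacement, modulo $w$.

**An ideal experiment.** Omit this reduction modulo $w$ on safe layers. With hashed signs, also give each genuine client independent signs and treat its answer as distinct from all other clients' answers and all forged plaintexts. Genuine tags then play no role.

Let $G_c(u)$ be the sum of the signs of $u$ over the safe layers of $c$. For $c\in J$, the ideal response satisfies

$$\begin{aligned}2My_c={}&2M\sum_{j=1}^nR_c(x_j)+\sum_{a\text{ safe}}\phi_{ca}+U_c\\&+\sum_{u\text{ added}}\big(2MR_c(x_u)+G_c(u)\big)-\sum_{u\text{ removed}}\big(2MR_c(x_u)+G_c(u)\big).\end{aligned}\tag{2}$$

Here $U_c$ collects the unsafe layers and the centering constant.

In a safe layer, $\phi_{ca}-w/4$ is uniform on $\{0,\dots,w/2-1\}$. Since $4$ divides $w/2$, its binary digit $\chi_{ca}$ of weight two is a fair bit, independent of its other digits. Fix all randomness except these bits and client $i$'s signs in safe layers. By (2), under both datasets the entire adaptive view is the same function of the $2|J|$ numbers

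$$MR_c(x_i)+\sum_{a\text{ safe}}\chi_{ca},\qquad MR_c(x_i)+\frac{G_c(i)+k_c}{2}\qquad(c\in J), \tag{3}$$

with $x_i'$ in place of $x_i$ for the second dataset.

The random terms in (3) are independent $\mathrm{Bin}(k_c,1/2)$ variables. Changing the dataset shifts (3) by an integer vector of norm at most $\sqrt2MD$. Lemma 7 with $\delta/4$, together with (1), shows that the ideal views are $(\epsilon,5\delta/16)$-close.

**Plain signs.** Every displacement has magnitude at most $2t=w/4$. No safe layer ever wraps, so the real and ideal experiments coincide for any number of queries.

**Hashed signs.** The experiments can be coupled to agree unless two genuine tags collide, a forgery uses a genuine tag, or a safe displacement exceeds $w/4$ in magnitude. We bound these events in the ideal experiment. The first two have total probability at most $(n^2+ntQ)2^{-\lambda}\le\delta/32$.

Fix the residues $\phi$, and assume $k_c\ge k/4\ge t$ for all $c\in J$. By (2), the run depends on safe signs only through the totals $G_c(u)$. Such a total is first used when $u$ is first added or removed, and we can sample it then. At most $2tQ$ answers are involved. Each total satisfies

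$$|G_c(u)|/k_c\le\sqrt{2\Lambda/k_c}$$

except with probability $2e^{-\Lambda}$.

After the run, sample the individual safe signs given these totals. They are independent across answers, and $g_{ca}(u)$ has mean $G_c(u)/k_c$. Because duplicates are discarded, each displacement is a signed sum of at most $2t$ independent signs. If the totals obey the bound above, its mean has magnitude at most $\sqrt{8t\Lambda}$. It deviates from its mean by more than $2\sqrt{t\Lambda}$ with probability at most $2e^{-\Lambda}$. Otherwise its magnitude is below $5\sqrt{t\Lambda}\le w/4$.

A union bound over totals, batches and layers gives failure probability at most

$$2e^{-\Lambda}D^2(2tQ+kQ)\le4Qk^2e^{-\Lambda}=\delta/32.$$

Including (1) and the tag events, the real and ideal views are within total variation distance $\delta/8$ under either dataset. The real views are therefore $(\epsilon,\delta)$-close, since $5\delta/16+(1+e)\delta/8\le\delta$. □

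### A.3 Upper Bounds in Theorems 1–3

**Theorem 1.** Take $R(x)=x$. The hypotheses give $\Lambda=O(\log Q)$, so the better of the two variants has $w=O(\sqrt V)$. Memoized randomized response gives error $O(\sqrt n/\epsilon)$, and a constant response gives error at most $n$.

**Theorem 2.** The case $\Gamma(W)=0$ is trivial. Otherwise, choose a factorization in which $R(x_0)=0$, $R$ has diameter one, and $\|L_q\|_2\le2\Gamma(W)$. Put $h=|X|$. By restricting to the span of the vectors $R(x)$, assume $r\le h$.

Let $\widetilde R(x)$ be $hR(x)$ rounded coordinatewise. Define the vector $\rho_q\in\mathbb R^X$ by $\rho_q(x)=L_q\cdot(R(x)-\widetilde R(x)/h)$. Then $\|\rho_q\|_2\le\|L_q\|_2/2$. With $\mathbf 1_x$ the indicator vector of $x$, set

$$R'(x)=(\widetilde R(x),\,h\mathbf 1_x),\qquad L'_q=(L_q,\rho_q)/h.$$

This is an exact factorization with integer features. Its diameter is at most $4h$, and its row norms are at most $3\Gamma(W)/h$. Apply Proposition 5 to $R'-R'(x_0)$, and return $nW(x_0)+L'y$. Since $h\le1/\delta\le Q$, we again have $\Lambda=O(\log Q)$.

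**Theorem 3(b).** Fix the target and a stage at which it belongs to the population. Every batch is within $t+N$ removals and $t+N$ additions of that population. All other clients can be simulated by forgeries. Use hashed signs with $t+N$ in place of $t$. □

## B. ANALYSIS OF THE ATTACK

### B.1 Proof of Lemma 6

**Decomposing the error.** Fix a coordinate and omit its index. Let $Z_i$ consist of client $i$'s value and coins, and let $Z=(Z_1,\dots,Z_n)$. For each fixed key, the Efron–Stein decomposition gives

$$\mathbb E[e\mid\kappa,Z]=\sum_{T\subseteq[n]}e_T .$$

The term $e_T$ depends only on $\kappa$ and $(Z_j)_{j\in T}$, and it averages to zero over any one $Z_j$ with $j\in T$. The terms are orthogonal, so $\sum_T\mathbb Ee_T^2\le\alpha^2$.

Replacing a set of positions by fresh fakes and averaging removes exactly the terms that meet this set. If $I\in T$, a uniform position other than $I$ misses $T$ with probability

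$$z_T=\frac{n-|T|}{n-1}.$$

Given $(\kappa,Z,I)$, the trials are independent, and a trial of order $j$ has mean $W(x_I)+\sum_{T\ni I}z_T^je_T$. Therefore

$$\mathbb E[\widehat W\mid\kappa,Z,I]=W(x_I)+\sum_{T\ni I}p(z_T)e_T. \tag{4}$$

Conditioning only on $I$ and $x_I$ leaves the term $T=\{I\}$, whose coefficient is $p(1)=1$. Since $b(\xi)=\mathbb E[e_{\{I\}}\mid x_I=\xi]$, this proves (ii). Jensen's inequality gives $\mathbb Eb(x_I)^2\le\frac1n\sum_i\mathbb Ee_{\{i\}}^2$, which proves (iii).

Every submitted batch is distributed as a genuine batch. The expected conditional variance of one trial is therefore at most $4\alpha^2$. Also, $\Pr[I\in T]=|T|/n\le1/n+(1-z_T)$ for nonempty $T$. Suppose $|p|\le1$ on $[0,1]$, and use $H$ trials for each nonzero coefficient. Then (4) and orthogonality give

$$\mathbb E(\widehat W-W(x_I))^2\le\alpha^2\Big(\frac1n+\max_{0\le z\le1}(1-z)p(z)^2+\frac4H\sum_jc_j^2\Big). \tag{5}$$

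**Choosing the polynomial.** If $t=1$, take $p=1$ and $H=1$. Otherwise, put

$$s=\Big\lfloor\frac{\min(t,\log Q)}{30}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{t-1}{s+1}\Big\rfloor\ge\frac{t}{4(s+1)} .$$

Define a polynomial $f$ of degree $s$ by

$$f(\cos^2\vartheta)=\frac{\sin((2s+1)\vartheta)}{(2s+1)\sin\vartheta}.$$

Thus $f(v)=U_{2s}(\sqrt v)/(2s+1)$, where $U_j$ is the Chebyshev polynomial of the second kind. We have $f(1)=1$, and on $[0,1]$ both $|f|\le1$ and $(1-v)f(v)^2\le(2s+1)^{-2}$. The recurrence $U_j(y)=2yU_{j-1}(y)-U_{j-2}(y)$ bounds the sum of the absolute coefficients of $f$ by $(1+\sqrt2)^{2s}\le6^s$.

Take $p(z)=z^\ell f(z^\ell)$. It has degree at most $t-1$ and at most $s+1$ nonzero coefficients. Since $\ell(1-z)z^\ell\le1-z^\ell$ on $[0,1]$,

$$(1-z)p(z)^2\le\frac1{\ell(2s+1)^2}\le\frac4{t(s+1)}\le\frac{120}V .$$

Take $H=\lfloor Q/(2s+2)\rfloor\ge Q/(4s+4)$. Since $36^s\le Q^{0.18}$, the last term in (5) is $O(Q^{-0.82}\log Q)$. This is $O(1/V)$, because $V\le\sqrt Q\log Q$. Part (i) follows. □

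### B.2 Lower Bound in Theorem 1

For $Q=\infty$, here and in B.3, use the attack with $Q=4^t$. Assume $\alpha\le n/8$, since otherwise there is nothing to prove.

Let $\pi$ be Bernoulli$(\rho)$, and let $F(\rho)=\mathbb Ee$. This is a polynomial with $|F|\le\alpha$ on $[0,1]$ and $F'(\rho)=n(b(1)-b(0))$. By the mean value theorem, some $\rho\in[1/4,3/4]$ has $|F'(\rho)|\le4\alpha\le n/2$. Fix that $\rho$.

Let $P_\xi$ be the law of $\widehat W$ given $x_I=\xi$, with mean $\mu_\xi$ and variance $\sigma_\xi^2$. Lemma 6 gives

$$\mu_1-\mu_0\ge\tfrac12,\qquad\sigma_\xi^2=O(\alpha^2/\min(V,n)). \tag{6}$$

The laws $P_0,P_1$ are $(\epsilon,\delta)$-close, being mixtures of close pairs with the same weights.

Let $\nu=\min(P_0,P_1)$ and $f=d\nu/dP_0$. Closeness gives $\mathbb E_{P_0}(e^{-\epsilon}-f)_+\le\delta$. Hence $\nu$ has mass at least $e^{-\epsilon}-\delta\ge1/4$, and $\|1-f\|_{L^2(P_0)}\le\epsilon+\sqrt\delta\le2\epsilon$. By Cauchy–Schwarz,

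$$\Big|\int(y-\mu_0)\,d\nu\Big|=\big|\mathbb E_{P_0}[(y-\mu_0)(1-f)]\big|\le2\epsilon\sigma_0 .$$

The same holds with index 1. Subtracting gives $(\mu_1-\mu_0)/4\le2\epsilon(\sigma_0+\sigma_1)$. With (6), this yields $\alpha=\Omega(\sqrt{\min(V,n)}/\epsilon)$. □

### B.3 Lower Bound in Theorem 2

Let $\pi$ be uniform on $X$. Define $P_\xi$ and $\mu_\xi$ as above. Let $P$ be the average of the $P_\xi$, with covariance matrix $C$.

The density $f_\xi=dP_\xi/dP$ is at most $|X|$. Since $P_\xi$ and $P$ are $(\epsilon,\delta)$-close, both $(f_\xi-e^\epsilon)_+$ and $(e^{-\epsilon}-f_\xi)_+$ have mean at most $\delta$ under $P$. Thus

$$\|f_\xi-1\|_{L^2(P)}\le(e^\epsilon-1)+\sqrt{|X|\delta}+\sqrt\delta\le4\epsilon .$$

By Cauchy–Schwarz, $|v\cdot(\mu_\xi-\mu_{\xi'})|\le8\epsilon\sqrt{v^\top Cv}$ for every vector $v$. Put

$$\Sigma=128\epsilon^2C+4\sum_\xi b(\xi)b(\xi)^\top .$$

By Lemma 6(ii), $(v\cdot(W(\xi)-W(\xi')))^2\le v^\top\Sigma v$ for all $v,\xi,\xi'$. Take $L=\Sigma^{1/2}$ and $R(\xi)=L^+(W(\xi)-W(x_0))$, where $L^+$ is the pseudoinverse. This is a factorization of diameter at most one, so $\Gamma^2\le\max_q\Sigma_{qq}$, where $\Gamma=\Gamma(W)$.

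Each $W_q$ ranges over an interval of length at most $\Gamma$. Lemma 6(i) and $n\ge V$ therefore give $C_{qq}\le\Gamma^2/2+O(\alpha^2/V)$. With Lemma 6(iii),

$$\Gamma^2\le64\epsilon^2\Gamma^2+O(\epsilon^2\alpha^2/V)+4|X|\alpha^2/n .$$

The first term on the right is at most $\Gamma^2/2$, and the last is at most $4\epsilon^2\alpha^2/V$. Hence $\alpha=\Omega(\Gamma\sqrt V/\epsilon)$. □

### B.4 Proof of Theorem 3(a)

Choose the $N$ replaced positions independently and uniformly from $[n]\setminus\{I\}$. Draw the newcomers' values from $\pi$. Let $Z^\tau$ be the population after $\tau$ replacements. Run one trial of order zero on each of $Z^1,\dots,Z^N$, and let $\widehat W$ be the average.

Given the key, the target and the populations, the trials are independent. Trial $\tau$ has mean $x_I+\sum_{T\ni I}e_T(Z^\tau)$. Given $I$, for $T,T'\ni I$,

$$\mathbb E\big[e_T(Z^\tau)e_{T'}(Z^{\tau'})\big]=\mathbf 1[T=T']\,z_T^{|\tau-\tau'|}\,\mathbb Ee_T^2 .$$

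For $z\in[0,1]$, we have $N^{-2}\sum_{\tau,\tau'}z^{|\tau-\tau'|}\le\min\{1,\,2/(N(1-z))\}$. The calculation leading to (5) now gives

$$\mathbb E(\widehat W-x_I)^2\le\alpha^2(1/n+6/N).$$

Lemma 6(ii) holds for the same reason as before. The argument of B.2 applies with $N$ in place of $V$. □

## C. PROOF OF THEOREM 4

**Reduction to counts.** Put $\zeta=\gamma/(6m)$. Fix one input position of $\mathcal A$ and the values in its other $m-1$ positions. Let $P_\xi$ be the output law when the free position holds $\xi$. For each $y\in Y$, put

$$f_y(\xi)=\min\Big\{1,\frac{P_\xi(y)}{eP_{x_0}(y)}\Big\},$$

with $f_y=0$ if $P_{x_0}(y)=0$. By privacy, $P_\xi(y)$ equals $eP_{x_0}(y)f_y(\xi)$ plus a nonnegative remainder of total mass at most $\gamma/(4m)$.

Let $\mathcal F$ contain the nonempty upper level sets of all these functions, and their complements. Then $|\mathcal F|\le2m|X|^m|Y|$. If $\pi$ and $\pi'$ agree within $\zeta$ on every set in $\mathcal F$, they agree within $\zeta$ on the mean of every $f_y$. Switching the $m$ inputs one at a time gives

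$$d_{TV}\big(\mathcal A(\pi^m),\mathcal A(\pi'^m)\big)\le m\Big(\frac{e\zeta}2+\frac\gamma{4m}\Big)\le\frac\gamma2. \tag{7}$$

**The system.** Form a tree of depth $H=\lceil32\ln|X|/\zeta^2\rceil$ whose edges from each internal node are indexed by $\mathcal F$. Each node $v$ carries a distribution $\pi_v$. The root is uniform. Following edge $S$ multiplies the weights in $S$ by $e^{\zeta/4}$ and renormalizes.

Let $K=\lceil e\ln(2/\delta)\rceil$. Give every edge $(v,S)$ an independent copy of Algorithm 1 with plain signs, counting the values in $S$, with privacy parameters $(\epsilon/(HK),\delta/(2HK))$. Its noise always has magnitude at most $2kt$. Put $\omega=8kt$. The key also contains an independent exponential variable of mean $H\omega$ for every edge.

An edge's *score* is its noisy count, minus $n\pi_v(S)$, plus its exponential variable. The aggregator follows highest scores from the root, breaking ties in a fixed order. Let $\bar\pi$ be the average of the distributions at the $H$ internal nodes visited. The response is a sample from $\mathcal A(\bar\pi^m)$.

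**Privacy.** Fix neighboring datasets $x,x'$. Define an edge's *base score* by replacing its noisy count with the exact count on $x$. Under either dataset, every score on every permitted batch is within $2kt+t+1\le\omega/2$ of its base score. Call an edge *live* if its base score is within $\omega$ of the best at its node. Only live edges can be followed.

A node has more than $j$ live edges with probability at most $(1-e^{-1/H})^j$. To see this, condition on the $(j+1)$-st largest base score and on which $j$ edges exceed it. By memorylessness, their excesses are independent, and each stochastically dominates an exponential of mean $H\omega$. All $j$ excesses must be at most $\omega$.

Different nodes use independent exponential variables. The live subtree is therefore dominated by a branching process with geometric offspring on $\{1,2,\dots\}$ and success parameter $e^{-1/H}$. Composing the generating functions $z\mapsto az/(1-(1-a)z)$ multiplies their parameters $a$. Generation $H$ is thus geometric with parameter $1/e$. Except with probability $(1-1/e)^K\le\delta/2$, the live subtree has at most $K$ leaves, and hence at most $HK$ edges.

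Fix exponential variables for which this holds. Under both datasets, the view is the same randomized function of the responses of these at most $HK$ counters. By A.2, all responses of a counter are determined by its statistic (3) and randomness independent of the changed value. These statistics are independent across counters. Basic composition gives $(\epsilon,\delta/2)$-closeness, and the exceptional event adds $\delta/2$.

**Accuracy.** Let $\hat\pi$ be the empirical distribution. By Hoeffding's lemma, following edge $S$ decreases $\mathrm{KL}(\hat\pi\|\pi_v)$ by at least

$$\frac\zeta4\big(\hat\pi(S)-\pi_v(S)\big)-\frac18\Big(\frac\zeta4\Big)^2.$$

The divergence starts at most $\ln|X|$ and stays nonnegative. Along any path, the average of $\hat\pi(S)-\pi_v(S)$ is therefore at most $\zeta/4$.

The exponential variables at a node are independent of whether it is reached. With probability at least $1-\gamma/4$, all those at visited nodes are at most $H\omega\ln(4H|\mathcal F|/\gamma)$. Each chosen set then maximizes $\hat\pi(S)-\pi_v(S)$ within $\zeta/4$, provided

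$$n\ge\frac4\zeta\Big(4kt+H\omega\ln\frac{4H|\mathcal F|}{\gamma}\Big).$$

Averaging over the path and using closure under complements gives $|\hat\pi(S)-\bar\pi(S)|\le\zeta/2$ for all $S\in\mathcal F$.

If also $n\ge2\zeta^{-2}\ln(8|\mathcal F|/\gamma)$, then $|\hat\pi(S)-\pi(S)|\le\zeta/2$ for all $S\in\mathcal F$ with probability at least $1-\gamma/4$. By (7), the response is within total variation distance $\gamma$ of $\mathcal A(\pi^m)$. Both requirements on $n$ have the form stated in the theorem. □
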